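\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\bxi}{{\boldsymbol \xi}}
\newcommand{\bgamma}{{\boldsymbol \gamma}}
\newcommand{\bU}{{\bf U}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Normal approximation by a telescoping coupling]
{Normal approximation for an increasing number of projections
by a telescoping coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inference for functional data often rests on the scores of $N$ curves
with respect to $d$ principal components. Fremdt, Horv\'ath, Kokoszka
and Steinebach showed that, under a third moment condition, the partial
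sums of the scores are uniformly close to $d$ independent Wiener
processes, with an error bound that allows $d$ to grow with $N$. Their
proof combines a quantitative multivariate central limit theorem,
Strassen's theorem, blocking and several maximal inequalities.

We give a short, self--contained proof. The normal vectors are
constructed one at a time, so that with high probability the errors
telescope and every partial sum of them is the difference of two points
of a fixed cube. No blocks and no central limit theorem are used. The
argument also gives a better bound: an error of size $\eps$ has
probability at most a constant times
$\eps^{-3}N^{-1/2}\lambda_d^{-3/2}$, where $\lambda_d$ is the $d$th
eigenvalue of the covariance operator.
\end{abstract}

\maketitle

\section{\bf Introduction}\label{s:intro}

A sample of curves is commonly analyzed through its projections onto the
leading functional principal components. When the eigenvalues decay
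slowly, no number $d$ of projections stands out, and one would like a
theory in which $d$ grows with the sample size $N$. \citet{fhks} built
such a theory on a uniform approximation of the partial sums of the
scores by independent Wiener processes. This paper gives an elementary
proof of that approximation. We explain the idea first and then relate it
to earlier work.

Let $\bxi_1,\ldots,\bxi_N\in\R^d$ be the standardized score vectors. They
have the same mean and covariance as a standard normal vector $\bgamma$.
If $\bU$ is an independent vector with a smooth density on a cube whose
side is of order $a$, then by Taylor's formula the laws of $\bU+\bxi_1$
and $\bU+\bgamma$ are within $O(E|\bxi_1|^3/a^3)$ in total variation.
Except on an event of that probability, we can therefore split
$\bU_0+\bxi_1$ anew as $\bU_1+\bgamma_1$, where $\bU_1$ has the same law
as $\bU_0$ and is independent of the normal vector $\bgamma_1$. Because
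of this independence, $\bU_1$ can be used again to smooth $\bxi_2$, and so
on. As long as every step succeeds,
\begin{equation}\label{idea}
\bU_{k-1}+\bxi_k=\bU_k+\bgamma_k,
\qquad\mbox{and hence}\qquad
\sum_{i=1}^k\bxi_i-\sum_{i=1}^k\bgamma_i=\bU_k-\bU_0 .
\end{equation}
The last expression is bounded for all $k$ at once, since the $\bU_k$
stay in the cube.

The proof of \citet{fhks} starts from an estimate of \citet{senatov} for
the Prokhorov distance in the multivariate central limit theorem, which
the theorem of \citet{strassen} turns into a coupling for a single sum.
Rosenthal's inequality then gives a variance bound for the coupling error.
The sample is cut into blocks, the block errors are added by Kolmogorov's
inequality, the oscillations of both processes inside the blocks are
estimated, and the block length is tuned. Other approximations with
explicit dependence on $d$ are available, but they rest on comparable or
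heavier tools. \citet{mies} combine blocking with the Wasserstein bound of
\citet{eldan}. The results surveyed by \citet{zaitsev} use the
multivariate Koml\'os--Major--Tusn\'ady construction. One can also
restrict the process to a grid, apply a finite--dimensional coupling and
control the oscillations between the grid points, as \citet{kutta} do for
dependent functional data. The most elementary such coupling is that of
\citet{yurinskii}, see also \citet{cattaneo}; it requires Strassen's
theorem, smooth approximations of indicators of Borel sets and a
Lindeberg argument for the whole sum. With \eqref{idea}, no limit theorem
for a sum is needed, and uniformity in $k$ requires no separate argument.

Several ingredients of our proof are borrowed. Bounding all partial sums
by keeping the law of a running state fixed is a device of online
discrepancy theory, see \citet{liu} and \citet{altschuler}. The closest
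work in that area is \citet{smirnov}, who confine a random walk to a
convex body by discarding some of its steps. They use the product
cosine--squared density and the Fisher information bound which appear in
\eqref{fisher} below. The comparison of two laws by Taylor's formula is
due to \citet{lindeberg}, maximal coupling is classical
\citep{lindvall}, and successive conditional couplings are familiar from
\citet{berkes}. What we add is the repeated splitting \eqref{idea}, which
makes these tools produce an exactly normal random walk. We have not seen
it elsewhere. However, \citet{sakh88,sakh00} also proposed simple methods
for estimates in the invariance principle, and we have not been able to
compare our construction with the full texts of those two papers.

Section~\ref{s:approx} states the approximation and deduces from it the
theorem of \citet{fhks}. Section~\ref{s:cp} records what the improved
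bound gives in their change--point problem. The proofs are in the two
appendices.

\section{\bf Uniform normal approximation}\label{s:approx}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and
the norm of $L^2[0,1]$. The observations are $X_i=\mu+Z_i$,
$1\le i\le N$, where $\mu$ is the mean function and the errors satisfy
the following conditions.

\begin{assumption}\label{as-iid}
The $Z_i$ are independent random elements of $L^2[0,1]$ with a common
distribution and mean zero.
\end{assumption}

\begin{assumption}\label{as-mom}
$E\|Z_1\|^3<\infty$.
\end{assumption}

Write $\lambda_j$ and $v_j$ for the eigenvalues and the orthonormal
eigenfunctions of the covariance operator
$v\mapsto E[\langle Z_1,v\rangle Z_1]$.

\begin{assumption}\label{as-eig}
$\lambda_1>\lambda_2>\cdots>0$.
\end{assumption}

These are the hypotheses of Theorem 2.1 of \citet{fhks}. From
Assumption~\ref{as-eig} we use only that
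$\lambda_1\ge\cdots\ge\lambda_d>0$. The standardized scores and their
partial sum processes are
\[
\xi_{i,j}=\lambda_j^{-1/2}\langle Z_i,v_j\rangle,
\qquad
S_{j,N}(x)=N^{-1/2}\sum_{i=1}^{\lfloor Nx\rfloor}\xi_{i,j},
\quad 0\le x\le1 .
\]
Given Wiener processes $W_{1,N},\ldots,W_{d,N}$, put
\[
\Delta_N=\max_{1\le j\le d}\ \sup_{0\le x\le1}|S_{j,N}(x)-W_{j,N}(x)| .
\]
As usual, the probability space may be enlarged by random variables that
are independent of the observations.

\begin{theorem}\label{approx}
Under Assumptions \ref{as-iid}--\ref{as-eig}, for all $N\ge1$, $d\ge1$
and $\eps>0$ there are independent Wiener processes
$W_{1,N},\ldots,W_{d,N}$ such that
\begin{equation}\label{main}
P\{\Delta_N\ge\eps\}\le
\frac{3430\,E\|Z_1\|^3}{\eps^{3}N^{1/2}\lambda_d^{3/2}} .
\end{equation}
\end{theorem}

The Wiener processes depend on $N$, $d$ and $\eps$. For $\eps=N^{-1/80}$
we have $\eps^{-3}N^{-1/2}=N^{-37/80}\le N^{-1/80}$, and
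$\lambda_d^{-3/2}$ is one term of $\sum_{j\le d}\lambda_j^{-3/2}$. Thus
\eqref{main} contains Theorem 2.1 of \citet{fhks}:

\begin{corollary}\label{cor-fhks}
Under Assumptions \ref{as-iid}--\ref{as-eig}, for all $N\ge1$ and $d\ge1$
there are independent Wiener processes $W_{1,N},\ldots,W_{d,N}$ such that
\begin{equation}\label{old}
P\{\Delta_N\ge N^{-1/80}\}\le c_*N^{-1/80}
\biggl\{d^{1/12}\biggl(\sum_{\ell=1}^d\frac1{\lambda_\ell}\biggr)^{1/8}
+\sum_{j=1}^d\frac1{\lambda_j^{3/2}}\biggr\},
\end{equation}
where $c_*=3430\,E\|Z_1\|^3$.
\end{corollary}

In the arXiv version of \citet{fhks}, whose numbering we follow, the
threshold in \eqref{old} is printed as $N^{1/2-1/80}$. That value belongs
to the sums before division by $N^{1/2}$: the end of their proof and their
Lemma B.1 show that $N^{-1/80}$ is intended. Corollary~\ref{cor-fhks} is
the stronger of the two readings and implies the printed one.

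For fixed $d$, inequalities of the type \eqref{main} are classical. The
choice $\eps=N^{-1/8}$ gives the rate $N^{-1/8}$ in the Prokhorov
distance, obtained by \citet{borovkov} for $d=1$ and by \citet{borsakh}
in finite dimensions; see also \citet{einmahl}. The interest of
Theorem~\ref{approx} lies in its proof and in the fact that $d$ enters
only through $\lambda_d$.

\section{\bf Change--point detection}\label{s:cp}

The change--point tests of \citet{fhks} are based on sums of squared CUSUM
processes. The normal approximation serves there to replace
\[
V_{j,N}(x)=S_{j,N}(x)-xS_{j,N}(1)
\quad\mbox{by}\quad
B_{j,N}(x)=W_{j,N}(x)-xW_{j,N}(1),
\]
which are independent Brownian bridges. With Theorem~\ref{approx}, one
condition on $d=d(N)$ is enough for this step.

\begin{assumption}\label{as-d}
$d/(\lambda_dN^{1/3})\to0$ as $N\to\infty$.
\end{assumption}

\begin{corollary}\label{cor-cp}
Under Assumptions \ref{as-iid}--\ref{as-eig} and \ref{as-d}, the Wiener
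processes can be chosen so that
\begin{equation}\label{cusum}
d^{-1/2}\sum_{j=1}^d\ \sup_{0\le x\le1}
\bigl|V_{j,N}^2(x)-B_{j,N}^2(x)\bigr|=o_P(1).
\end{equation}
\end{corollary}

For the same step, \citet{fhks} use their Assumptions 3.2--3.4. The last
of these is
\begin{equation}\label{their}
N^{-1/80}\sum_{j=1}^d\lambda_j^{-3/2}\to0 .
\end{equation}
It forces $d=o(N^{1/80})$ and $1/\lambda_d=o(N^{1/120})$, so it implies
Assumption~\ref{as-d}. Corollary~\ref{cor-cp} concerns the population
scores. Passing to estimated eigenvalues and eigenfunctions is a separate
step with its own conditions, which we do not revisit.

\begin{example}
Let $\lambda_j$ be of exact order $j^{-\alpha}$, $\alpha>1$. Then
Assumption~\ref{as-d} means $d=o(N^{1/(3\alpha+3)})$, whereas
\eqref{their} means $d=o(N^{1/(120\alpha+80)})$. For Brownian errors
$(\alpha=2)$ the two exponents are $1/9$ and $1/320$.
\end{example}

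\begin{example}
Let $\lambda_j$ be of exact order $e^{-\alpha j}$, $\alpha>0$. Then
Assumption~\ref{as-d} holds whenever $d\le c\log N$ with
$c<1/(3\alpha)$.
\end{example}

\appendix

\section{\bf Proof of Theorem~\ref{approx}}\label{s:p-approx}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the norm of
$L^1(\R^d)$, and $\partial_w=\sum_jw_j\,\partial/\partial y_j$ for
$w\in\R^d$. Let $\bgamma$ be a standard normal vector in $\R^d$, with
density $\varphi$. Put $\bxi_i=(\xi_{i,1},\ldots,\xi_{i,d})^T$ and
$\beta=E|\bxi_1|^3$.

Since $E\langle Z_1,v_j\rangle\langle Z_1,v_\ell\rangle
=\lambda_j\langle v_j,v_\ell\rangle$, the centered vector $\bxi_1$ has the
identity covariance matrix. In particular $E|\bxi_1|^2=d$, while
$|\bxi_1|^2\le\|Z_1\|^2/\lambda_d$ by Bessel's inequality. Hence, by the
inequalities of Jensen and Cauchy--Schwarz,
\begin{equation}\label{mom}
d^{3/2}\le\beta\le\lambda_d^{-3/2}E\|Z_1\|^3,
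\qquad
E|\bgamma|^3\le(E|\bgamma|^2E|\bgamma|^4)^{1/2}=d(d+2)^{1/2}\le2\beta .
\end{equation}

The first lemma compares a single score vector with $\bgamma$.

\begin{lemma}\label{smooth}
For every $a>0$ there is a probability density $f$ vanishing outside
$[-3a,3a]^d$ such that the densities $p(y)=Ef(y-\bxi_1)$ and
$q(y)=Ef(y-\bgamma)$ satisfy
\[
\delta:=\tfrac12\|p-q\|_1\le8\beta/a^3 .
\]
\end{lemma}

\begin{proof}
Let $\psi(t)=a^{-1}\cos^2(\pi t/(2a))$ for $|t|\le a$, and $\psi(t)=0$
otherwise. Then $h(y)=\prod_{j=1}^d\psi(y_j)$ is a continuously
differentiable probability density. Under $h$, the variables
$\psi'(y_j)/\psi(y_j)$ are independent, with mean $\int\psi'=0$ and
variance $\pi^2a^{-3}\int_{-a}^a\sin^2(\pi t/(2a))\,dt=\pi^2/a^2$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{fisher}
\|\partial_wh\|_1=\int_{(-a,a)^d}
\biggl|\sum_{j=1}^dw_j\frac{\psi'(y_j)}{\psi(y_j)}\biggr|\,h(y)\,dy
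\le\frac{\pi|w|}{a}.
\end{equation}
Take $f=h*h*h$. This density vanishes outside $[-3a,3a]^d$, has three
continuous derivatives, and
\[
\|\partial_w^3f\|_1=\|\partial_wh*\partial_wh*\partial_wh\|_1
\le(\pi|w|/a)^3 .
\]
Taylor's formula reads
\[
f(y-w)=f(y)-\partial_wf(y)+\frac12\partial_w^2f(y)
-\frac12\int_0^1(1-t)^2\,\partial_w^3f(y-tw)\,dt .
\]
As a function of $y$, the last term has $L^1$ norm at most
$(\pi|w|/a)^3/6$. The other terms form a quadratic polynomial in $w$,
which has the same expectation for $w=\bxi_1$ as for $w=\bgamma$.
Therefore, by \eqref{mom} and $\pi^3<32$,
\[
\delta\le\frac{\pi^3}{12a^3}\bigl(E|\bxi_1|^3+E|\bgamma|^3\bigr)
\le\frac{8\beta}{a^3}. \qedhere
\]
\end{proof}

The second lemma carries out the splitting described in
Section~\ref{s:intro}.

\begin{lemma}\label{chain}
With $f$ and $\delta$ as in Lemma~\ref{smooth}, there are random vectors
$\bU_0,\ldots,\bU_N$, each with density $f$, and independent standard
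normal vectors $\bgamma_1,\ldots,\bgamma_N$ such that
\[
P\{\bU_{k-1}+\bxi_k\ne\bU_k+\bgamma_k\}\le\delta,\qquad 1\le k\le N .
\]
\end{lemma}

\begin{proof}
Note that $q=f*\varphi>0$ and $\int(p-q)^+=\int(q-p)^+=\delta$. The
following randomized rule turns a point $y\in\R^d$ into a pair $(u,g)$.
\begin{enumerate}
\item[(i)] With probability $\min\{1,q(y)/p(y)\}$ put $z=y$. Otherwise
draw $z$ from the density $(q-p)^+/\delta$. (If $p(y)=0$ or $\delta=0$,
put $z=y$.)
\item[(ii)] Draw $g$ from the density $g\mapsto f(z-g)\varphi(g)/q(z)$,
and put $u=z-g$.
\end{enumerate}
Suppose that the input $y$ is random with density $p$. Then $z=u+g$
differs from $y$ with probability at most $\int(p-q)^+=\delta$, and $z$
has density $\min(p,q)+(q-p)^+=q$. So $(z,g)$ has density
$f(z-g)\varphi(g)$, and $(u,g)$ has density $f(u)\varphi(g)$. In other
words, $u$ and $g$ are independent, with densities $f$ and $\varphi$.

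Draw $\bU_0$ from $f$, independently of the observations. For
$k=1,\ldots,N$ in turn, let $(\bU_k,\bgamma_k)$ be the result of applying
the rule, with fresh randomness, to $\bU_{k-1}+\bxi_k$. We claim that for
each $0\le k\le N$ the vectors
\begin{equation}\label{list}
\bgamma_1,\ldots,\bgamma_k,\ \bU_k,\ \bxi_{k+1},\ldots,\bxi_N
\end{equation}
are independent, that $\bU_k$ has density $f$, and that
$\bgamma_1,\ldots,\bgamma_k$ are standard normal. This is true for $k=0$.
Assume it for $k-1$. Then $\bU_{k-1}+\bxi_k$ has density $p$. By the first
paragraph, $\bU_k$ and $\bgamma_k$ are independent with densities $f$ and
$\varphi$, and their sum differs from $\bU_{k-1}+\bxi_k$ with probability
at most $\delta$. The pair $(\bU_k,\bgamma_k)$ is generated from
$\bU_{k-1}$, $\bxi_k$ and fresh randomness only, so it is independent of
$(\bgamma_1,\ldots,\bgamma_{k-1},\bxi_{k+1},\ldots,\bxi_N)$. Hence the
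vectors in \eqref{list} are independent. This completes the induction and
proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{approx}]
Apply the two lemmas with $a=\eps N^{1/2}/7$. Outside an event of
probability at most $N\delta\le8N\beta/a^3$, all the $\bU_k$ lie in
$[-3a,3a]^d$ and $\bxi_k-\bgamma_k=\bU_k-\bU_{k-1}$ for every $k$.
Summing these identities, we get
\begin{equation}\label{tele}
\biggl|\sum_{i=1}^k\xi_{i,j}-\sum_{i=1}^k\gamma_{i,j}\biggr|
=|U_{k,j}-U_{0,j}|\le6a,\qquad 0\le k\le N,\quad 1\le j\le d .
\end{equation}

It remains to pass to continuous time. Let $b_{k,j}$ be independent
Brownian bridges, independent of everything above. The formula
\[
W_j(k-1+t)=\sum_{i<k}\gamma_{i,j}+t\gamma_{k,j}+b_{k,j}(t),
\qquad 0\le t\le1,\quad 1\le k\le N,
\]
defines independent Wiener processes $W_1,\ldots,W_d$ on $[0,N]$ with
$W_j(k)=\sum_{i\le k}\gamma_{i,j}$. By Doob's inequality,
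$P\{\sup_{0\le t\le1}|W_1(t)|\ge a\}\le E|W_1(1)|^3/a^3\le2/a^3$. So,
outside an event of probability at most $2Nd/a^3\le2N\beta/a^3$,
\begin{equation}\label{osc}
\max_{1\le j\le d}\ \sup_{0\le s\le N}|W_j(s)-W_j(\lfloor s\rfloor)|<a .
\end{equation}
Put $W_{j,N}(x)=N^{-1/2}W_j(Nx)$. When \eqref{tele} and \eqref{osc} both
hold, $\Delta_N<7aN^{-1/2}=\eps$. Consequently
\[
P\{\Delta_N\ge\eps\}\le\frac{10N\beta}{a^3}
=\frac{3430\,\beta}{\eps^3N^{1/2}},
\]
and the upper bound for $\beta$ in \eqref{mom} gives \eqref{main}.
\end{proof}

\section{\bf Proof of the result of Section~\ref{s:cp}}\label{s:p-cp}

\begin{proof}[\bf Proof of Corollary~\ref{cor-cp}]
Let $r_N=d/(\lambda_dN^{1/3})$ and use Theorem~\ref{approx} with
$\eps=d^{-1/2}r_N^{1/4}$. The right--hand side of \eqref{main} is then a
constant multiple of $r_N^{3/4}$, so $d^{1/2}\Delta_N=o_P(1)$. Since
$|V_{j,N}(x)-B_{j,N}(x)|\le2\Delta_N$, the left--hand side of
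\eqref{cusum} is at most
\[
4d^{1/2}\Delta_N\biggl(\Delta_N+
\frac1d\sum_{j=1}^d\ \sup_{0\le x\le1}|B_{j,N}(x)|\biggr).
\]
The average in the parentheses has a finite expectation that does not
depend on $N$, so it is $O_P(1)$. This proves \eqref{cusum}.
\end{proof}

\end{document}
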